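# Neural Path Kernel and Deep Linear Networks: A short proof by switching on all the gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep gated network, one network supplies the gates and another holds the weights. Lakshminarayanan and Singh (2020) proved that, for random sign weights independent of the gates, the neural tangent kernel approaches a multiple of the neural path kernel as the width grows. Their proof classifies and counts the ways in which four paths can cross.

We give a proof that needs no such count. Every monomial in the weights has non-negative mean, so switching on all the gates and majorising the inputs can only increase the mean square error. What remains is a deep linear network with a single input, which is handled by the fourth moment of a sum of random signs. The argument is self-contained, covers hard and soft gates, and gives an explicit bound at every width and depth that implies the original variance bound.

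## 1 Introduction

This paper is about deep gated networks (DGNs). Each hidden unit of the *value network* of a DGN multiplies its pre-activation by a gate, and the gates come from a separate *feature network*. The gates vary from input to input and can form any pattern. When all of them are on, the value network is a deep linear network (DLN). We show that this one pattern controls all the others.

| | |
|---|---|
| Goal | *A short, complete proof of Theorem 5.1 of Lakshminarayanan and Singh [1].* |
| Claim I (Section 3.1) | *The error in the theorem is largest when all the gates are on.* |
| Claim II (Section 3.2) | *With all the gates on, a one-layer calculation bounds the error.* |

Section 1.1 recalls the theorem and its known proof, and Section 1.2 outlines the new one.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The inputs are $x_1,\dots,x_n\in\mathbb R^{d_{\rm in}}$. The value network has $d\ge2$ layers of weights and $w$ units in each hidden layer. The weights of the value and feature networks are $\Theta^{\rm v}$ and $\Theta^{\rm f}$, and $\nabla$ is the gradient in $\Theta^{\rm v}$. Unless stated otherwise, $\mathbb E$ is expectation conditional on $\Theta^{\rm f}$.

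### 1.1 Background: Neural Tangent Kernel and Neural Path Kernel

The neural tangent kernel (NTK) $K$ of the value network is the Gram matrix of the gradients of its output [5]. The neural path kernel (NPK) $H$ depends only on the inputs and the gates. Theorem 5.1 of [1] says that $K$ approaches $d\sigma^{2(d-1)}H$ as $w\to\infty$, provided that the value weights are i.i.d. uniform on $\{-\sigma,\sigma\}$, with $\sigma=\sigma'/\sqrt w$, and are independent of the gates.

**Prior work** [1, Appendix B.1] computes the mean of $K$ and then expands its second moment over four paths and two weights. It determines which terms survive, lists the possible layouts of four paths in a layer, and writes each surviving term as a "splicing" of two base paths. Counting crossings and splicings then bounds the variance by $Cd_{\rm in}^2d^3/w$.

**Question:** Can one obtain this bound without finding out which terms survive?

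### 1.2 Our Contributions

It is enough to know the signs of the expectations involved. The proof has three steps, all carried out in Appendix A without appeal to any outside result.

- The first step writes the error $K-d\sigma^{2(d-1)}H$ as a sum over pairs of distinct paths (Proposition 2.1).
- The second step shows that every moment of this error is dominated by the same moment in a DLN (Lemma 3.1). This step replaces the combinatorics, and it removes both the gates and the second input.
- The third step bounds the error in the DLN, where the NTK is a sum of $d$ products of squared lengths (Lemma 3.2).

## 2 Neural Path Feature and Kernel: Isolating the Error

We use the model of [1] in matrix form. The value weights are $W_1\in\mathbb R^{w\times d_{\rm in}}$, $W_2,\dots,W_{d-1}\in\mathbb R^{w\times w}$ and $W_d\in\mathbb R^{1\times w}$. Unit $i$ of hidden layer $l$ has a gate $G_x(i,l)\in[0,1]$, determined by $x$ and $\Theta^{\rm f}$. With $D_{x,l}=\operatorname{diag}(G_x(i,l),\,i\in[w])$, the output is

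$$\hat y(x)=W_d\,D_{x,d-1}W_{d-1}\cdots D_{x,1}W_1\,x. \tag{1}$$

**Definition 2.1.** A path is a tuple $p=(p_0,\dots,p_d)\in[d_{\rm in}]\times[w]^{d-1}\times\{1\}$.

(i) Its neural path feature is $\phi_x(p)=x(p_0)\prod_{l=1}^{d-1}G_x(p_l,l)$.

(ii) Its neural path value is $v(p)=\prod_{l=1}^{d}W_l(p_l,p_{l-1})$.

(iii) The NPK, the NTK and the error between them are

$$H(x,x')=\sum_p\phi_x(p)\phi_{x'}(p),\qquad K(x,x')=\langle\nabla\hat y(x),\nabla\hat y(x')\rangle,\qquad \Delta=K-d\sigma^{2(d-1)}H.$$

**Remark:** At initialisation, the matrices of $K$ and $H$ on $x_1,\dots,x_n$ are the ones called $K^{\rm v}_{\Theta_0^{\rm DGN}}$ and $H_{\rm FNPF}$ in [1].

**Proposition 2.1.** *Let $\mathcal V(p,p')=\langle\nabla v(p),\nabla v(p')\rangle$. If every value weight is $\pm\sigma$, then*

$$\Delta(x,x')=\sum_{p\ne p'}\phi_x(p)\,\phi_{x'}(p')\,\mathcal V(p,p'). \tag{2}$$

**Remark:** In (2), the weights appear only in $\mathcal V$. The gates and inputs appear only in its coefficients.

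## 3 Deep Linear Networks: The Worst Case

From now on we work under the hypotheses of [1, Theorem 5.1].

**Assumption 3.1.** $\Theta^{\rm v}$ is independent of $\Theta^{\rm f}$, and its entries are i.i.d. uniform on $\{-\sigma,\sigma\}$, where $\sigma=\sigma'/\sqrt w$.

**Definition 3.1.** For $u\in\mathbb R^{d_{\rm in}}$, let $\bar\Delta(u)$ be the error $\Delta(u,u)$ of the network that has the same value weights and all gates equal to $1$.

### 3.1 Switching On the Gates

**Lemma 3.1.** *Suppose that $|x(i)|\le u(i)$ and $|x'(i)|\le u(i)$ for all $i\in[d_{\rm in}]$. Then, for any gates and every integer $k\ge1$,*

$$\big|\mathbb E[\Delta(x,x')^k]\big|\le\mathbb E[\bar\Delta(u)^k].$$

**Remark:** This is Claim I. We use $k=1$ for the mean of the NTK and $k=2$ for its variance.

### 3.2 The Error With All Gates On

**Lemma 3.2.** *For every $u\in\mathbb R^{d_{\rm in}}$, we have $\mathbb E[\bar\Delta(u)]=0$ and*

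$$\mathbb E[\bar\Delta(u)^2]\le d^2\,\sigma'^{\,4(d-1)}\,\|u\|^4\left[\left(1+\tfrac2w\right)^{d-1}-1\right].$$

**Remark:** This is Claim II. For $\sigma'=1$, each layer preserves the mean of a squared length and multiplies its second moment by at most $1+2/w$.

## 4 Fixed Gates: Convergence of the NTK to the NPK

The two lemmas give the theorem of [1], with an explicit error bound.

**Theorem 4.1.** *Let Assumption 3.1 hold. For inputs $x,x'$, put $u(i)=\max\{|x(i)|,|x'(i)|\}$. For all $w$ and $d$ and any gates, $\mathbb E[K(x,x')]=d\sigma^{2(d-1)}H(x,x')$ and*

$$\mathbb E\Big[\big(K(x,x')-d\sigma^{2(d-1)}H(x,x')\big)^2\Big]\le d^2\,\sigma'^{\,4(d-1)}\,\|u\|^4\left[\left(1+\tfrac2w\right)^{d-1}-1\right]. \tag{3}$$

*In particular, for fixed $d$, $\sigma'$ and $x_1,\dots,x_n$,*

$$K^{\rm v}_{\Theta_0^{\rm DGN}}-d\,\sigma^{2(d-1)}H_{\rm FNPF}\longrightarrow0\qquad\text{as }w\to\infty,$$

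*in mean square and in probability. This holds uniformly over fixed $\Theta^{\rm f}$, and also after averaging over $\Theta^{\rm f}$.*

- **Meaning of the limit:** The matrix $d\sigma^{2(d-1)}H_{\rm FNPF}$ itself depends on $w$. The arrow in [1] therefore means that the difference tends to zero, which is what the mean and variance calculations there establish. Appendix B adds almost sure convergence.

- **The original rate:** Normalise the inputs to lie in $[-1,1]^{d_{\rm in}}$, so that $\|u\|^4\le d_{\rm in}^2$. For $w\ge2d$, the bracket in (3) is at most $e^{2d/w}-1\le4d/w$. Hence, given the gates,
$$\operatorname{Var}[K(x,x')]\le4\,\sigma'^{\,4(d-1)}\,d_{\rm in}^2\,\frac{d^3}{w}.$$
This is the variance bound of [1], whose derivation sums a geometric series that requires $w>6d$. The dependence on $\sigma'$, absorbed there into $C$, is forced because $K$ is homogeneous of degree $2(d-1)$ in the weights.

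- **Scope:** The gates need only lie in $[0,1]$ and be independent of the value weights. They may be hard or soft, and random or pre-trained. This covers all three regimes to which [1] applies the theorem (DLNPF, FLNPF and FRNPF-II).

## 5 Related Work

**Gated networks:** The model and the convergence theorem are due to Lakshminarayanan and Singh [1]. Their earlier preprint [2] also expands over four paths. The later papers [3, 4] quote the fully connected theorem from [1] and go on to convolutional and residual networks, which we do not treat. The two ingredients of Proposition 2.1, namely the expansion of $K$ through $\mathcal V$ and the value of $\mathcal V(p,p)$, are in [1], and we rederive them. That paper also notes that a DLN has the same $\mathcal V$, and obtains the DLN as a special case of its theorem. Here the deduction runs in the opposite direction. We have not found this reduction in earlier work.

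**Other NTK proofs:** Jacot et al. [5] and Arora et al. [6] treat standard networks with Gaussian weights, by following inner products for a pair of inputs through the layers. Applied to a DGN, that approach has to carry mixed moments of two vectors, as well as the gate overlaps. After Lemma 3.1, only lengths in an ungated network remain. Hanin and Nica [7] estimate the second moment of the diagonal NTK of a ReLU network by counting configurations of four paths.

**Deep linear networks:** Lemma 3.2 is a standard kind of calculation. The layerwise factorisation that it uses appears in Du and Hu [8], together with length estimates for products of Gaussian matrices. Dyer and Gur-Ari [9] obtain variance $O(1/w)$ for the NTK of a DLN using Feynman diagrams. The moments of a random sign projection are familiar from Achlioptas [10], who also argues by passing to a worst case.

**Majorants:** The principle behind Lemma 3.1 is classical. Replacing Fourier coefficients by non-negative majorants can only increase an $L^k$ norm when $k$ is an even integer (Hardy and Littlewood [11]). We use the same reasoning for polynomials in random signs.

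## 6 Conclusion

We proved the NTK–NPK theorem of [1], including its variance rate, by comparing a gated network with a linear one. The gates determine the mean of the NTK, and its fluctuations are bounded by those of the network with every gate on.

## References

[1] C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel: Understanding the role of gates in deep learning. *NeurIPS*, 2020. arXiv:2006.10529.

[2] C. Lakshminarayanan and A. V. Singh. Deep gated networks: A framework to understand training and generalisation in deep learning. arXiv:2002.03996, 2020.

[3] C. Lakshminarayanan and A. V. Singh. Disentangling deep neural networks with rectified linear units using duality. arXiv:2110.03403, 2021.

[4] C. Lakshminarayanan, A. V. Singh and A. Rajkumar. Explicitising the implicit interpretability of deep neural networks via duality. arXiv:2203.16455, 2022.

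[5] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[6] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

[7] B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989, 2019.

[8] S. S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

[9] E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

[10] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66:671–687, 2003.

[11] G. H. Hardy and J. E. Littlewood. A problem concerning majorants of Fourier series. *Quart. J. Math.* 6:304–315, 1935.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

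# Appendix

## A Proofs of Technical Results

**Proof of Proposition 2.1.** Multiplying out (1) gives $\hat y(x)=\sum_p\phi_x(p)v(p)$. Since $\phi_x$ does not depend on $\Theta^{\rm v}$,

$$K(x,x')=\sum_{p,p'}\phi_x(p)\phi_{x'}(p')\mathcal V(p,p').$$

The vector $\nabla v(p)$ has $d$ non-zero entries, each equal to $\pm\sigma^{d-1}$. So $\mathcal V(p,p)=d\sigma^{2(d-1)}$, and the terms with $p=p'$ add up to $d\sigma^{2(d-1)}H(x,x')$. ∎

**Proof of Lemma 3.1.** Conditioning on $\Theta^{\rm f}$ fixes the gates and, by independence, leaves the law of $\Theta^{\rm v}$ unchanged. For a pair $\alpha=(p,p')$ of distinct paths, put

$$c_\alpha=\phi_x(p)\phi_{x'}(p'),\qquad \bar c_\alpha=u(p_0)u(p'_0).$$

The gates lie in $[0,1]$, so $|c_\alpha|\le\bar c_\alpha$. By (2), $\Delta(x,x')=\sum_\alpha c_\alpha\mathcal V(\alpha)$ and $\bar\Delta(u)=\sum_\alpha\bar c_\alpha\mathcal V(\alpha)$.

A product of value weights has mean zero if some weight occurs an odd number of times, and is a positive constant otherwise. Each $\mathcal V(\alpha)$ is a sum of products of weights, and hence so is $\mathcal V(\alpha_1)\cdots\mathcal V(\alpha_k)$. Its mean is therefore non-negative, and

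$$\begin{aligned}
\big|\mathbb E[\Delta(x,x')^k]\big|
&=\Big|\sum_{\alpha_1,\dots,\alpha_k}c_{\alpha_1}\cdots c_{\alpha_k}\,\mathbb E[\mathcal V(\alpha_1)\cdots\mathcal V(\alpha_k)]\Big|\\
&\le\sum_{\alpha_1,\dots,\alpha_k}\bar c_{\alpha_1}\cdots\bar c_{\alpha_k}\,\mathbb E[\mathcal V(\alpha_1)\cdots\mathcal V(\alpha_k)]
=\mathbb E[\bar\Delta(u)^k].\qquad∎
\end{aligned}$$

**Proof of Lemma 3.2.** Let $M$ have $w$ rows and i.i.d. entries uniform on $\{-\sigma,\sigma\}$, and let $z$ be a fixed vector. The $w$ coordinates of $Mz$ are independent. Each has second moment $\sigma^2\|z\|^2$ and fourth moment $\sigma^4\big(3\|z\|^4-2\sum_jz(j)^4\big)\le3\sigma^4\|z\|^4$. Hence

$$\mathbb E\|Mz\|^2=\sigma'^{\,2}\|z\|^2,\qquad
\mathbb E\|Mz\|^4\le\big(3w+w(w-1)\big)\sigma^4\|z\|^4=\left(1+\tfrac2w\right)\sigma'^{\,4}\|z\|^4. \tag{4}$$

With all gates on, the output is $W_d\cdots W_1u$. Its gradient in $W_l$ is $b_la_l^\top$, where

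$$a_l=W_{l-1}\cdots W_1u,\qquad b_l=W_{l+1}^\top\cdots W_d^\top\qquad(a_1=u,\ b_d=1).$$

So the NTK is $\sum_{l=1}^dX_l$, with $X_l=\|a_l\|^2\|b_l\|^2$. The NPK is $\sum_pu(p_0)^2=w^{d-1}\|u\|^2$. Therefore

$$\bar\Delta(u)=\sum_{l=1}^d(X_l-\mu),\qquad\text{where }\mu=\sigma'^{\,2(d-1)}\|u\|^2.$$

The vector $a_l$ is obtained from $u$ by $l-1$ matrix multiplications, and $b_l$ is obtained from the scalar $1$ by $d-l$. These $d-1$ matrices are independent, and each has $w$ rows. Applying (4) to one matrix at a time, starting with the outermost and conditioning on the others, gives

$$\mathbb E[X_l]=\mu,\qquad\mathbb E[X_l^2]\le\left(1+\tfrac2w\right)^{d-1}\mu^2.$$

Thus $\mathbb E[\bar\Delta(u)]=0$, and by the Cauchy–Schwarz inequality,

$$\mathbb E[\bar\Delta(u)^2]\le d\sum_{l=1}^d\mathbb E[(X_l-\mu)^2]\le d^2\mu^2\left[\left(1+\tfrac2w\right)^{d-1}-1\right].\qquad∎$$

**Proof of Theorem 4.1.** Combine Lemma 3.2 with Lemma 3.1. The case $k=1$ gives $\mathbb E[\Delta(x,x')]=0$, and the case $k=2$ gives (3). The right side of (3) does not depend on $\Theta^{\rm f}$ and tends to $0$ as $w\to\infty$. Summing over the $n^2$ pairs of inputs gives mean square convergence in Frobenius norm, uniformly in $\Theta^{\rm f}$ and hence also on average. Markov's inequality gives convergence in probability. ∎

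## B Applying Theorem 4.1: Finite Feature Networks and Almost Sure Convergence

Nothing in this section is used in Appendix A. The first corollary recovers the result of [1, Appendix C].

**Corollary B.1.** *Fix a feature network of width $w$, with NPK $H$. Repeat each of its gates $m$ times to gate a value network of width $mw$, whose weights are independent of the gates and i.i.d. uniform on $\{\pm\sigma/\sqrt m\}$. As $m\to\infty$, the NTK converges entrywise in mean square to $d\sigma^{2(d-1)}H$.*

*Proof.* Each original path has $m^{d-1}$ copies with the same feature, so the new NPK is $m^{d-1}H$. Apply (3) at width $mw$, noting that $d(\sigma/\sqrt m)^{2(d-1)}m^{d-1}H=d\sigma^{2(d-1)}H$. ∎

**Corollary B.2.** *The convergence in Theorem 4.1 is almost sure, however the networks of different widths are coupled.*

*Proof.* Bonami's lemma [12, Section 9.1] states that a real polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\mathbb E[f^4]\le9^r(\mathbb E[f^2])^2$. Given the gates, the error $\Delta_w(x,x')$ at width $w$ is such a polynomial, with $r=2(d-1)$. By (3), its fourth moment is $O(w^{-2})$, uniformly in the gates. So $\sum_w\Delta_w(x,x')^4$ has finite unconditional mean and is almost surely finite. Hence $\Delta_w(x,x')\to0$ almost surely, for each of the $n^2$ pairs of inputs. ∎
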